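# Optimally Calibrated Regression with Bounded Likelihood under Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile forecasts should remain calibrated when the data drift, and their quantiles should stay apart. The closest existing guarantees either let quantiles coincide, or hold only if the forecast happens never to give the label a large likelihood. We instead *require* the likelihood to be at most $\Lambda$, and let an adaptive adversary draw labels with density at most $\rho$. We determine the minimax calibration error, up to universal constants, for every horizon $T$, number of quantiles $K$ and ratio $\Lambda/\rho$. Uniformly in $K$, the error is of constant order for $\Lambda<\rho$, of order $1/\sqrt T$ for $\Lambda=\rho$, and of order $\log T/T$ for $\Lambda>\rho$. In the last regime we also find the exact leading constant for each fixed $K$. A deterministic algorithm that knows neither $\rho$ nor $T$ attains these bounds, with vanishing average pinball regret when $\Lambda\ge\rho$.

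## 1 Introduction

A forecaster who reports a 90% quantile should see the label fall below it in 90% of the rounds. For one quantile, feedback on past errors achieves this under arbitrary drift. For several quantiles the corrections conflict, because the quantiles must stay in order.

The paper *Provably Calibrated Regression under Distribution Drift* (Anonymous), which we call PCR, keeps $K$ quantiles strictly ordered by placing springs between them. Its main theorem gives calibration error $O(K/\sqrt T+Kc/T)$, provided that the likelihood of the label never exceeds $e^{\Theta(c)}$. This condition concerns the algorithm's own output, and the theorem does not say when it holds. Later methods avoid the condition by allowing quantiles to coincide (Ding et al., 2025; Liu et al., 2026). Their forecasts can assign positive probability to an interval of length zero.

Our goal is to make bounded likelihood a guarantee of the algorithm, and to find out exactly what it costs. We first give an algorithm that never exceeds a prescribed likelihood cap. Under the hypothesis of PCR, it improves the error to $O((\log K+c)/T)$.

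Our main contribution removes that hypothesis. Some restriction on nature is then necessary, since an unrestricted nature can put every label between the same two quantiles. We assume only that each label has conditional density at most $\rho$. For any fixed cap $\Lambda>\rho$ and large $T$, the largest error in the *counts* during $T$ rounds has minimax order
$$\log\bigl(1+\min(K,T)\bigr)+\frac{\log T}{\log(\Lambda/\rho)} .$$
An arbitrarily small margin between $\Lambda$ and $\rho$ therefore replaces the usual $\sqrt T$ fluctuations by logarithmic ones. We prove matching bounds across the whole transition at $\Lambda=\rho$, and we identify the optimal constant in front of $\log T$. The paper is theoretical and reports no experiments.

## 2 Problem Setup and Background

Labels lie in $[-B,B]$ for a known $B$. Let $n=K+1$, $[n]=\{1,\dots,n\}$ and $\alpha_k=k/n$. In round $t=1,2,\dots$:

1. Nature reveals a feature $X^t$, and an arbitrary initial predictor supplies $\tilde Z^t\in[-B,B]^K$.
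2. The forecaster announces quantiles $Z^t=(Z^t_1,\dots,Z^t_K)$.
3. Nature, having seen $Z^t$, reveals the label $Y^t$.

The record of these rounds is a *transcript*. Put $Z_0=-B$ and $Z_n=B$. *Bin* $i\in[n]$ is the interval $(Z_{i-1},Z_i]$, with $-B$ included in bin 1. Let $i^t$ be the bin containing $Y^t$. As in PCR, a label in bin $i$ has likelihood $L(Z,Y)=1/(n(Z_i-Z_{i-1}))$.

**Definition 1.** For $\Lambda>1/(2B)$, a prediction is *$\Lambda$-feasible* if $Z_i-Z_{i-1}\ge 1/(n\Lambda)$ for all $i\in[n]$. For $\rho\ge 1/(2B)$, nature is *$\rho$-smooth* if the law of $Y^t$, given everything that precedes it, has density at most $\rho$.

For finite $\Lambda$, a $\Lambda$-feasible prediction is strictly increasing and has $L(Z,y)\le\Lambda$ for every $y$. A smooth nature may change its distribution completely in every round, in response to the current prediction.

### 2.1 Calibration and the Likelihood Condition

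Let $F_k^T=\sum_{t\le T}\mathbb I(i^t\le k)$. For $k\ge1$ this counts the labels at or below the $k$-th quantile. A transcript is *$b$-calibrated* if $|F_k^T/T-\alpha_k|\le b(T)$ for all $k$ and $T$.

Theorem 2 of PCR gives $b(T)=2Kb^*_\delta(T)+Kc/T$ on transcripts whose likelihoods are all at most $e^{\Theta(c)}$. Here $b^*_\delta(T)$ is a binomial confidence radius, of order $1/\sqrt T$.

We will control every interval between two quantiles. For $A\subseteq[n]$, define its *mass* and its *excess* by
$$a(A)=|A|/n,\qquad e_A^t=\sum_{s\le t}\bigl(\mathbb I(i^s\in A)-a(A)\bigr).$$
An *arc* is a nonempty proper subset of $[n]$ that is an interval or the complement of one. The *count error* is the Kuiper-type statistic
$$D^t=\max_{A\text{ arc}}e_A^t=\max_{0\le k<l\le n}\bigl|F_l^t-F_k^t-(\alpha_l-\alpha_k)t\bigr| .$$
It lies between $\max_k|F_k^t-\alpha_kt|$ and twice that number.

## 3 Calibration under a Likelihood Cap

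Section 3.1 gives the algorithm and a bound that holds on every transcript. Section 3.2 contains the main results. Section 3.3 shows that the algorithm preserves the accuracy of the initial predictor. All proofs are in Appendix A.

### 3.1 A Prediction Algorithm with Multiscale Pressure

We keep the mechanical picture of PCR, in which each quantile is pulled toward its initial prediction. We replace the springs by hard stops, and we let every over-visited block of bins exert a pressure that narrows those bins.

The blocks form a binary tree with root $[n]$. A node with $m\ge2$ bins splits into its first $\lceil m/2\rceil$ and its last $\lfloor m/2\rfloor$ bins. The depth $j(I)$ of a node $I$ is at most $d=\lceil\log_2n\rceil$. For an arc $A$, let $\mathcal P(A)$ be its partition into maximal nodes.

The algorithm uses caps $\Lambda_t>1/(2B)$, nonincreasing gains $\eta_t>0$, and nondecreasing tolerances $w_t\ge0$, all fixed in advance. The *pressure* on bin $i$ is
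$$\phi_i^t=\eta_t\sum_{I\ni i}(2/3)^{j(I)}x_I^{t-1},\qquad x_I^t=(e_I^t-w_t)_+ . \tag{1}$$
The prediction is
$$Z^t=\operatorname*{argmin}_{Z\ \Lambda_t\text{-feasible}}\ \frac1{2n}\sum_{k=1}^K(Z_k-\tilde Z_k^t)^2+\sum_{i=1}^n\phi_i^t\,(Z_i-Z_{i-1}). \tag{2}$$

**Algorithm 1.** Start with $e_I^0=0$ for all nodes. For $t=1,2,\dots$:

1. Receive $\tilde Z^t$ and compute the pressures (1).
2. Output the solution $Z^t$ of (2).
3. Observe $Y^t$ and update the excesses.

After subtracting $k/(n\Lambda_t)$ from $Z_k$, problem (2) is an isotonic regression with a common lower and upper bound. A round therefore takes $O(K)$ arithmetic operations.

**Calibration Properties.** Call a bin *tight* if its width equals $1/(n\Lambda_t)$. Call a round a *hit* if its label falls in a tight bin, and let $N^T$ be the number of hits up to time $T$. Intuitively, a block with a large excess is squeezed until all its bins are tight, and after that only hits can add to its excess. We record the hits in a queue:
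$$Q_I^t=\max_{0\le s\le t}\sum_{s<u\le t}\bigl(\mathbb I(u\text{ is a hit},\ i^u\in I)-a(I)\bigr). \tag{3}$$

**Theorem 1.** *On every transcript of Algorithm 1, for every $T$ and every arc $A$,*
$$e_A^T\le\sum_{I\in\mathcal P(A)}\Bigl(w_T+1+\frac{4B}{\eta_T}\,j(I)\,(3/4)^{j(I)}+Q_I^T\Bigr). \tag{4}$$
*In particular, $|F_k^T-\alpha_kT|\le d(w_T+1)+48B/\eta_T+N^T$ for every $k$.*

**Corollary 1.** *Take $w_t=0$, $\eta_t=B$ and $\Lambda_t=e^t\max(1,1/B)$. The predictions are strictly increasing. For every $c\ge0$, every transcript with $L(Z^t,Y^t)\le e^c$ for all $t$ is $b$-calibrated with*
$$b(T)=\frac{\lceil\log_2(K+1)\rceil+48+c}{T}.$$

Compared with PCR, the $K/\sqrt T$ term disappears and $Kc$ becomes $O(\log K+c)$. The corollary also shows the weakness of conditional guarantees: an algorithm can meet them by using extremely narrow bins. We now fix the cap.

### 3.2 Removing the Likelihood Condition

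Let $r=\Lambda/\rho$ and $\epsilon=\log r$. Define
$$\mathcal R(T,K,r)=\begin{cases}\log\bigl(1+\min(K,T)\bigr)+\dfrac{\log(2+T\epsilon^2)}{\epsilon}, & \epsilon\ge T^{-1/2},\\[2mm] \sqrt T+(1-r)_+\,T, & \epsilon<T^{-1/2}.\end{cases}$$

**Theorem 2 (Main).** *There are universal constants $C_1,C_2>0$ such that the following holds for all $T,K\ge1$, $B>0$, $\Lambda>1/(2B)$ and $\rho\ge1/(2B)$.*

*(a) Algorithm 1 with $\Lambda_t=\Lambda$ and $w_t=0$ satisfies, against every $\rho$-smooth nature,*
$$\mathbb E\max_{t\le T}D^t\le C_1\,\mathcal R(T,K,r)+96B/\eta_T .$$

*(b) If the labels are i.i.d. uniform on $[-B,-B+1/\rho]$, then every forecaster with $\Lambda$-feasible predictions, randomized or not, satisfies*
$$\mathbb E\max_{t\le T}D^t\ge C_2\,\mathcal R(T,K,r).$$

Taking $\eta_t=B$ shows that the minimax count error is $\Theta(\mathcal R)$. The lower bound applies even to a forecaster who knows $T$ and the label distribution. Adversarial drift thus costs only a constant factor more than the hardest known i.i.d. source.

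For fixed $r>1$, the bound is $O(\log T)$ for all $K$. In particular, we may take $K=T$ and spread each bin's mass uniformly. This gives predictive densities bounded by $\Lambda$ whose probability integral transforms have expected Kolmogorov distance $O(\log T/T)$ from uniform.

For fixed $K$ we can say more. When $r>1$, let $\theta>0$ be the unique solution of
$$\frac1{K+1}\sum_{k=0}^Ke^{\alpha_k\theta}=\frac\Lambda\rho . \tag{5}$$

**Theorem 3.** *Fix $K$ and $\Lambda>\rho$.*

*(a) Run Algorithm 1 with $\Lambda_t=\Lambda$ and $w_t=0$ against any $\rho$-smooth nature. For each $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T$,*
$$D^T\le 2d+\frac{96B}{\eta_T}+\frac{6d+2\log(2T^2/\delta)}{\log(\Lambda/\rho)} .$$
*If $\eta_t\log t\to\infty$, then $\limsup_{T}D^T/\log T\le1/\theta$ almost surely.*

*(b) There is a $\rho$-smooth nature against which every forecaster with $\Lambda$-feasible predictions has $\limsup_TD^T/\log T\ge1/\theta$ almost surely.*

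For example, with deciles and $\Lambda=2\rho$, the optimal count error grows as about $0.73\log T$.

The upper bounds use smoothness only through one consequence: each interval of length $1/(n\Lambda)$ has conditional probability at most $1/(rn)$. They remain valid under this weaker assumption.

### 3.3 Preserving the Accuracy of the Initial Prediction

A calibrated forecast can still be uninformative, so we also bound the pinball loss
$$\mathcal L(Z,Y)=\frac1n\sum_{k=1}^K\bigl(\mathbb I(Y\le Z_k)-\alpha_k\bigr)(Z_k-Y).$$

**Theorem 4.** *If nature is $\rho$-smooth and $\Lambda_t\ge\rho$ for all $t$, then Algorithm 1 satisfies*
$$\mathbb E\sum_{t\le T}\bigl(\mathcal L(Z^t,Y^t)-\mathcal L(\tilde Z^t,Y^t)\bigr)\le\sum_{t\le T}\eta_t .$$
*On any transcript without hits, the same bound holds without the expectation and without smoothness.*

The initial predictions need not obey the cap, and need not even be ordered.

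### 3.4 Hyper-parameter Selection

The choice $\eta_t=B/\sqrt{\log(t+2)}$ and $w_t=0$ uses neither $\rho$ nor $T$. It attains the order in Theorem 2 for every fixed $r$, and the exact constant in Theorem 3. For $r\ge1$ its average regret bound tends to zero, although slowly.

A user who gives priority to accuracy can take $\eta_t=B/\sqrt t$. For all $K$ and all $r\ge1$, the expected regret is then at most $2B\sqrt T$ and the expected count error is $O(\sqrt T)$.

A positive tolerance reproduces a useful feature of PCR. If $\tilde Z^t$ is $\Lambda_t$-feasible and every $F_k^{t-1}$ is within $w_{t-1}/2$ of its target, then all pressures vanish and $Z^t=\tilde Z^t$. By (4), the tolerance adds at most $2dw_T$ to our bounds on the count error.

## 4 Related Work

Online calibration of one quantile was developed by Gibbs & Candès (2021) and Angelopoulos et al. (2023). Gupta et al. (2022) and Bastani et al. (2022) obtain group-conditional coverage at square-root rates, using a smoothness assumption like ours. Marx et al. (2025) obtain $O(1/\sqrt T)$ error for general continuous calibration payoffs.

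Apart from PCR, the closest work is the multi-level quantile tracker of Ding et al. (2025). It has $O(1/\sqrt T)$ error for general initial predictions and $O(1/T)$ error for point predictions, with constants that depend on $K$. Liu et al. (2026) obtain $O(\sqrt{\log K/T})$ through a reduction to regret. Both methods allow ties, and both make weaker boundedness assumptions than we do.

Ties correspond to $\Lambda_t=\infty$, which Theorems 1 and 4 permit. If $B$ is enlarged so that labels exceed $-B$, no hit can then occur. Our error is $(d+48B/\eta_T)/T$ on every transcript, for arbitrary initial predictions. To our knowledge, the minimax error under a finite cap had not been determined.

Projecting the prediction while keeping the unprojected error counts is the idea of Ding et al. Our proof of Theorem 4 is an in-expectation version of their *inward flow* argument. Inward flow itself fails for separated quantiles, an obstruction that, as we recall, they already point out.

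Dyadic balancing is standard in discrepancy theory. Dwivedi et al. (2019) and Ezeunala et al. (2026) use it to thin i.i.d. uniform samples online. Bilyk & Steinerberger (2025) reach logarithmic discrepancy by deleting points from such a sample. Our coupling of a smooth adversary to an i.i.d. sequence is in the spirit of Haghtalab et al. (2021). The tail bound for a single queue is Kingman's (1964). The lower bounds use Schmidt's theorem (1972) and the block argument behind the law of Erdős & Rényi (1970).

## 5 Conclusion

A forecaster can guarantee bounded likelihood and logarithmic count error under arbitrary smooth drift, exactly when it may be strictly sharper than nature. We determined the optimal order in all parameters, and the optimal constant for fixed $K$. We have not shown that the regret bound is optimal under a cap, nor found the leading constant when $K$ grows polynomially with $T$.

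## A Proofs

We write $\lesssim$ for an inequality up to a universal constant. We use two facts about the tree.

**(T1)** There are at most $2^j$ nodes of depth $j$, and they are disjoint. By induction, each has $\lfloor n2^{-j}\rfloor$ or $\lceil n2^{-j}\rceil$ bins. Hence their masses are at most $2^{1-j}$ and differ by a factor of at most two. Two bins $i,u$ of one such node satisfy $|i-u|\le n2^{-j}$. For $j<d$, these nodes partition $[n]$.

**(T2)** For an arc $A$, the partition $\mathcal P(A)$ has at most two nodes of each depth. It has at most one if $A$ is a prefix or suffix of $[n]$. Indeed, the parent of a maximal node straddles a cut between $A$ and its complement, and has only one child inside $A$. Each cut is straddled by at most one node of each depth.

We also need the optimality conditions of (2). Fix a round and drop the superscript $t$. The problem is convex with affine constraints. So there are multipliers $\mu_i\ge0$, equal to zero on bins that are not tight, such that $v_i=\phi_i-\mu_i$ satisfies
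$$v_{k+1}-v_k=(Z_k-\tilde Z_k)/n,\qquad k=1,\dots,K. \tag{6}$$
Since $\Lambda_t>1/(2B)$, some bin is not tight. The multipliers are therefore unique, bounded for each $t$, and determined before $Y^t$ is drawn.

### A.1 Proof of Theorem 1 and Corollary 1

The key step is that a node with a large excess contains only tight bins.

**Lemma 1.** *If a node $I$ of depth $j$ contains a bin that is not tight in round $t$, then $x_I^{t-1}\le(4B/\eta_t)\,j\,(3/4)^j$.*

Fix $T$ and a node $I$ of depth $j$, and let $h=w_T+1+(4B/\eta_T)j(3/4)^j$. We show by induction that $e_I^t\le h+Q_I^t$ for $t\le T$. This is clear for $t=0$.

Suppose that $i^t\in I$ and round $t$ is not a hit. Lemma 1 and the monotonicity of $w$ and $\eta$ give $e_I^t\le e_I^{t-1}+1\le h$.

In every other case, $e_I^t-e_I^{t-1}$ equals the $t$-th summand in (3), which is at most $Q_I^t-Q_I^{t-1}$. This completes the induction, and summing over $\mathcal P(A)$ gives (4).

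Now apply (4) to $\{1,\dots,k\}$ and to its complement. Use (T2), the identity $\sum_{j\ge1}j(3/4)^j=12$, and the fact that queues of disjoint nodes sum to at most $N^T$. This gives the second claim.

In Corollary 1, a hit in round $t$ has likelihood $\Lambda_t\ge e^t$. Hits can thus occur only for $t\le c$, so $N^T\le c$. ∎

*Proof of Lemma 1.* Let $i$ be a bin that is not tight. We have $\phi_i=v_i$, $v_u\le\phi_u$ and $|Z_k-\tilde Z_k|\le2B$. So (6) gives
$$\phi_i-\phi_u\le2B|i-u|/n\qquad\text{for every bin }u. \tag{7}$$
Let $I_0\supset I_1\supset\cdots$ be the nodes containing $i$, and put $y_j=x^{t-1}_{I_j}$. The root has zero excess, so $y_0=0$.

Fix $j\ge1$ for which $I_j$ exists. Starting at $I_{j-1}$, move repeatedly to the child with the smaller excess, until a leaf $\{u\}$ is reached. That child has at most half the excess of its parent. Since $(e/2-w)_+\le(e-w)_+/2$, the node reached after $m$ steps has $x^{t-1}\le2^{-m}y_{j-1}$.

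The nodes of depth less than $j$ contribute equally to $\phi_i$ and $\phi_u$. Therefore
$$\frac{\phi_i-\phi_u}{\eta_t}\ge(2/3)^jy_j-\sum_{m\ge1}(2/3)^{j-1+m}2^{-m}y_{j-1}=(2/3)^j\Bigl(y_j-\frac34y_{j-1}\Bigr).$$
By (T1), $|i-u|\le n2^{1-j}$. So (7) yields
$$y_j\le\frac34y_{j-1}+\frac{4B}{\eta_t}(3/4)^j .$$
The lemma follows by induction on $j$. ∎

### A.2 Proof of Theorem 2(a)

The proof has three steps. We dominate the hits by an i.i.d. sequence, discard the nodes that are too small to matter, and bound the remaining queues. We state three lemmas now and prove them afterwards.

**Lemma 2.** *On an enlarged probability space there are i.i.d. variables $\zeta^t\in\{0,\dots,n\}$, with $\Pr[\zeta^t=i]=1/(n\max(r,1))$ for $i\ge1$, such that $\zeta^t=i^t$ at every hit outside a set of exceptional rounds. Each round is exceptional with probability at most $(1-r)_+$.*

Let $\bar Q_I^t$ be the queue (3) with its indicator replaced by $\mathbb I(\zeta^u\in I)$. For $0\le m\le d$, put
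$$S_m^t=\max_{A\text{ arc}}\ \sum_{I\in\mathcal P(A),\ j(I)\le m}\bar Q_I^t .$$

**Lemma 3.** *If $r>1$ and $0<\lambda<\theta$, then $\mathbb E\exp(\lambda S_m^t)\le4^m(1-\lambda/\theta)^{-2m}$.*

The left side of (5) is at most $e^\theta$, so $\theta\ge\epsilon$. Take $\lambda=\epsilon/2$ and apply Jensen's inequality. For any finite set $\mathcal T$ of times, we get
$$\mathbb E\exp(\epsilon S_m^t/2)\le e^{3m},\qquad \mathbb E\max_{t\in\mathcal T}S_m^t\le\frac2\epsilon\bigl(3m+\log|\mathcal T|\bigr). \tag{8}$$

Next, cut the first $T$ rounds into $\nu=\lceil T/\ell\rceil$ consecutive blocks of length at most $\ell$. Let $V_j(\ell)\ge0$ be the maximum of $\sum_{s<u\le t}(\mathbb I(\zeta^u\in I)-a(I))$, over all nodes $I$ of depth $j$ and all time intervals $(s,t]$, possibly empty, inside a single block.

**Lemma 4.** *For $1\le j\le d$, we have $\mathbb EV_j(\ell)\lesssim\sqrt{\ell2^{-j}(j+\log\nu)}+j+\log\nu$.*

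**Discarding small nodes.** Let $d'=\min(d,\lceil\log_2T\rceil)$ and let $A$ be an arc. If $d'=d$, put $A'=A$. Otherwise, let $A'$ be the union of the depth-$d'$ nodes that meet $A$.

At most two of these nodes leave $A$, so $a(A'\setminus A)\le4/T$ by (T1). Hence $e_A^t\le e_{A'}^t+4$ for $t\le T$. Either $A'=[n]$, which has zero excess, or $A'$ is an arc whose maximal nodes have depth at most $d'$.

Each exceptional round adds at most one to a sum of queues of disjoint nodes. So (4), (T2) and Lemma 2 give
$$\mathbb E\max_{t\le T}D^t\le4+2d'+\frac{96B}{\eta_T}+(1-r)_+T+\mathbb E\max_{t\le T}S_{d'}^t .$$
We have $4+2d'\lesssim\log(1+\min(K,T))\lesssim\mathcal R$. It remains to bound the last term. Write $H=\log(2+T\epsilon^2)$.

**Case 1: $\epsilon\ge T^{-1/3}$.** Here $\log(2T)\lesssim H$. By (8), the last term is $\lesssim H/\epsilon$.

**Case 2: $T^{-1/2}\le\epsilon<T^{-1/3}$.** Take $\ell=\lceil\epsilon^{-2}\rceil$ and $m=\min(d',\lceil H/\log2\rceil)$. Then $\ell\le2\epsilon^{-2}$, $\log\nu\le H$ and $H\ge1$.

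If $t$ lies in the block that starts after round $t_0$, then $\bar Q_I^t\le\bar Q_I^{t_0}+V_{j(I)}(\ell)$. We also always have $\bar Q_I^t\le V_{j(I)}(T)$. By (T2),
$$\max_{t\le T}S_{d'}^t\le\max_{t_0}S_m^{t_0}+2\sum_{j=1}^mV_j(\ell)+2\sum_{j=m+1}^{d'}V_j(T).$$
We bound the expectations of the three terms.

- By (8), the first is $\lesssim H/\epsilon$.
- By Lemma 4, the second is $\lesssim\sqrt H/\epsilon+\log^2(2T)$.
- The third vanishes unless $m=\lceil H/\log2\rceil$, and then $T2^{-m}\le\epsilon^{-2}$. By Lemma 4 it is $\lesssim\sqrt{T2^{-m}(m+1)}+\log^2(2T)\lesssim\sqrt H/\epsilon+\log^2(2T)$.

Finally, $\log^2(2T)\lesssim T^{1/3}\le1/\epsilon$. The total is $\lesssim H/\epsilon$.

**Case 3: $\epsilon<T^{-1/2}$.** We have $S_{d'}^t\le2\sum_{j=1}^{d'}V_j(T)$ for all $t\le T$. By Lemma 4, the expectation of the right side is $\lesssim\sqrt T+\log^2(2T)\lesssim\sqrt T$. ∎

*Proof of Lemma 2.* Given the past and $Z^t$, a hit in bin $i$ has probability at most $\rho/(n\Lambda)=1/(rn)$. Keep each hit with probability $\min(r,1)$, and call the round exceptional if its hit is discarded. All auxiliary coins are independent and hidden from both players.

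A kept hit in bin $i$ then has conditional probability $p_i\le p:=1/(n\max(r,1))$. On a kept hit, set $\zeta^t=i^t$. Otherwise, set $\zeta^t=i$ with probability $(p-p_i)/(1-\sum_up_u)$, and set $\zeta^t=0$ with the remaining probability. This is possible because $np\le1$.

The conditional law of $\zeta^t$ is the stated one whatever the past, so the sequence is i.i.d. ∎

*Proof of Lemma 3.* Summing the geometric series in (5) gives
$$e^\theta-1=rn\,(e^{\theta/n}-1). \tag{9}$$
For a node $I$ of mass $a\ge1/n$, Bernoulli's inequality then gives
$$\mathbb Ee^{\theta(\mathbb I(\zeta^u\in I)-a)}=e^{-\theta a}\bigl(1+an(e^{\theta/n}-1)\bigr)\le1 .$$
Read the summands of $\bar Q_I^t$ backward from time $t$. The maximal inequality for nonnegative supermartingales gives $\Pr[\bar Q_I^t\ge x]\le e^{-\theta x}$. Hence $\mathbb Ee^{\lambda\bar Q_I^t}\le(1-\lambda/\theta)^{-1}$.

We now use three standard facts on negative association (Dubhashi & Ranjan, 1998).

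- Zero-one variables that sum to one are negatively associated.
- A union of independent negatively associated families is negatively associated.
- Nonnegative nondecreasing functions $f_l$ of disjoint subfamilies satisfy $\mathbb E\prod_lf_l\le\prod_l\mathbb Ef_l$.

These facts apply to the variables $\mathbb I(\zeta^u=i)$. The queue $\bar Q_I^t$ is a nondecreasing function of those with $i\in I$. So each sum in the definition of $S_m^t$, which involves at most $2m$ disjoint nodes, has exponential moment at most $(1-\lambda/\theta)^{-2m}$.

It remains to check that there are at most $4^m$ distinct sums. For $m=d$, there are at most $n^2\le4^d$ arcs. For $m<d$, the sum is determined by which depth-$m$ nodes lie inside $A$. These form a proper, possibly empty, cyclic interval of the $2^m$ nodes, which leaves at most $4^m$ choices. ∎

*Proof of Lemma 4.* Fix a node $I$ and a block. Let $W$ be the largest absolute partial sum of the centered indicators $\mathbb I(\zeta^u\in I)-\Pr[\zeta^u\in I]$, counted from the start of the block. Since $\Pr[\zeta^u\in I]\le a(I)$, every sum for this node and block is at most $2W$.

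By (T1), the total variance is at most $\sigma^2=\ell2^{1-j}$. Bernstein's maximal inequality gives $\Pr[W\ge\sqrt{2\sigma^2x}+x]\le2e^{-x}$. Take a union bound over the at most $2^j\nu$ pairs of a node and a block, and integrate the tail. ∎

### A.3 Proof of Theorem 2(b)

Write $D^*=\max_{t\le T}D^t$. We always have $D^*\ge D^1\ge1-1/n\ge1/2$. It therefore suffices to bound $\mathbb ED^*$ below by each term of $\mathcal R$ separately, up to universal multiplicative and additive constants.

**The term $\log(1+\min(K,T))$.** Schmidt's theorem (1972) gives a universal $c_0>0$ with the following property. For any $z_1,\dots,z_N\in[0,1)$, there are $t\le N$ and $z\in(0,1]$ with
$$\bigl|\#\{s\le t:z_s<z\}-tz\bigr|\ge c_0\log N .$$
Take $N=\min(K,T)$ and $z_s=(i^s-1)/n$. With $k=\lceil nz\rceil$, the count equals $F_k^t$, and $|tz-t\alpha_k|\le t/n\le1$. Thus $D^*\ge c_0\log N-1$ on every transcript.

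**Reduction to coin flips.** Let $k=\lfloor n/2\rfloor$ and $\alpha=\alpha_k\in[1/3,1/2]$. Feasibility forces $Z_k^t\ge-B+\alpha/\Lambda$. Hence $\mathbb I(i^t\le k)\ge\xi^t$, where
$$\xi^t=\mathbb I(Y^t\le-B+\alpha/\Lambda).$$
The $\xi^t$ are i.i.d. Bernoulli with mean $p=\min(1,\alpha/r)$. For all $0\le s<t\le T$,
$$2D^*\ge e^t_{\{1,\dots,k\}}-e^s_{\{1,\dots,k\}}\ge\sum_{s<u\le t}(\xi^u-\alpha). \tag{10}$$

**Case 1: $\epsilon>1$.** Here $p\ge e^{-3\epsilon}$. Let $m=\lfloor\log T/(6\epsilon)\rfloor$. Since $\log(2+T\epsilon^2)/\epsilon\lesssim m+1$, we may assume $m\ge1$.

A block of $m$ flips consists of ones with probability at least $T^{-1/2}$. There are at least $T/(2m)\ge\sqrt T$ disjoint blocks. So with probability at least $1-1/e$, (10) gives $2D^*\ge m/2$.

**Case 2: $T^{-1/2}\le\epsilon\le1$.** Put $q=\alpha+\epsilon/2$. Then $0<q-p\le\epsilon$ and $p\in[1/(3e),1/2]$. The Bernoulli relative entropy therefore satisfies
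$$\mathrm{kl}(q\|p)\le\frac{(q-p)^2}{p(1-p)}\le10\epsilon^2 .$$
Let $G$ be the event that a block of $m$ flips has at least $\lfloor mq\rfloor$ ones. A binomial median is at least the floor of the mean, so $G$ would have probability at least $1/2$ if the flips had mean $q$. The data processing inequality gives $10m\epsilon^2\ge\frac12\log(1/\Pr[G])-\log2$, that is,
$$\Pr[G]\ge\tfrac14e^{-20m\epsilon^2}.$$

Let $x=T\epsilon^2\ge1$, $H=\log(2+x)$ and $m=\lceil H/(40\epsilon^2)\rceil\le T$. Then $m\epsilon^2\le1+H/40$, so $\Pr[G]\ge\frac14e^{-20}(2+x)^{-1/2}$. The number of disjoint blocks is at least $T/(2m)\ge x/(2+H/20)$.

The product of these two bounds is at least a positive universal constant for all $x\ge1$. So $G$ occurs in some block with probability bounded away from zero. On that event, (10) gives
$$2D^*\ge m\epsilon/2-1\ge H/(80\epsilon)-1 .$$

**Case 3: $\epsilon<T^{-1/2}$.** The flips stochastically dominate those of Case 2 with $\epsilon=T^{-1/2}$. Hence $\sqrt T\lesssim\mathbb ED^*$. If $r<1$, taking expectations in (10) also gives $2\,\mathbb ED^*\ge T(p-\alpha)\ge T(1-r)/3$. ∎

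### A.4 Proof of Theorem 3

**(a)** Since $r>1$, there are no exceptional rounds. By (4) and (T2),
$$D^T\le2d+96B/\eta_T+S_d^T .$$
By (8) and Markov's inequality, $S_d^T$ exceeds $\frac2\epsilon(3d+\log(2T^2/\delta))$ with probability at most $\delta/(2T^2)$. Summing over $T$ gives the first claim.

For $0<\lambda<\theta$ and $\gamma>0$, Lemma 3 gives
$$\Pr[\lambda S_d^T\ge(1+\gamma)\log T]\le4^d(1-\lambda/\theta)^{-2d}\,T^{-1-\gamma}.$$
The Borel–Cantelli lemma and $1/\eta_T=o(\log T)$ give $\limsup D^T/\log T\le(1+\gamma)/\lambda$ almost surely. Now let $\gamma\downarrow0$ and $\lambda\uparrow\theta$ along sequences.

**(b)** Let $p=1/(rn)$. By (9), $1-p+pe^\theta=e^{\theta/n}$. The tilted mean $q=pe^\theta/(1-p+pe^\theta)$ lies in $(p,1)$ and satisfies
$$\kappa:=\mathrm{kl}(q\|p)=\theta\,(q-1/n)>0 .$$

Nature works in phases $\ell=2,3,\dots$ of lengths $m_\ell=\lceil(\log\ell)/\kappa\rceil$. At the start of a phase it selects a bin $i$ with nonnegative excess. Such a bin exists because the excesses of the bins sum to zero.

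In each round of the phase, the interval $J^t=(Z_{i-1}^t,\,Z_{i-1}^t+1/(n\Lambda)]$ lies in bin $i$. Nature draws $Y^t$ uniformly from a subinterval of $[-B,B]$ that has length $1/\rho$ and contains $J^t$. This is possible because $1/(n\Lambda)\le1/\rho\le2B$.

This nature is $\rho$-smooth. The indicators $\mathbb I(Y^t\in J^t)$ have conditional mean $p$ whatever the past, so they are i.i.d.

Let $G_\ell$ be the event that at least $qm_\ell$ of the indicators in phase $\ell$ equal one. We use the standard bound
$$\Pr[\mathrm{Bin}(m,p)=k]\ge\frac{e^{-m\,\mathrm{kl}(k/m\|p)}}{m+1}$$
with $k=\lceil qm\rceil$. For this $k$ we have $m\,\mathrm{kl}(k/m\|p)=m\kappa+O(1)$. So $\Pr[G_\ell]\ge c/(\ell\log\ell)$ for large $\ell$, where $c>0$ depends only on $K$ and $r$.

The events $G_\ell$ are independent and their probabilities have infinite sum, so almost surely infinitely many occur. If $G_\ell$ occurs, then at the last round $T_\ell$ of the phase,
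$$D^{T_\ell}\ge m_\ell(q-1/n)\ge(\log\ell)/\theta .$$
Finally, $T_\ell=O(\ell\log\ell)$, so $\log T_\ell\le(1+o(1))\log\ell$. ∎

### A.5 Proof of Theorem 4

Fix a round and write $i=i^t$. In this proof, a bar denotes an average over the $n$ bins. Convexity of the pinball loss, (6) and summation by parts give
$$\mathcal L(Z,Y)-\mathcal L(\tilde Z,Y)\le\sum_{k=1}^K\Bigl(\mathbb I(i\le k)-\frac kn\Bigr)(v_{k+1}-v_k)=\bar v-v_i=(\bar\phi-\phi_i)+(\mu_i-\bar\mu). \tag{11}$$

**The multiplier term.** The multipliers are nonnegative and supported on tight bins. Each tight bin has conditional probability at most $\rho/(n\Lambda_t)\le1/n$. So $\mu_i-\bar\mu$ has nonpositive conditional expectation. If the round is not a hit, then $\mu_i=0$ and the term itself is nonpositive.

**The pressure term.** Define
$$\Psi^t=\frac12\sum_I(2/3)^{j(I)}(x_I^t)^2,\qquad g_I=\mathbb I(i\in I)-a(I).$$
The root has $g_I=0$. At every other depth, $\sum_Ig_I^2\le1$. Indeed, if a node $I'$ of that depth contains $i$, then by (T1) the sum is
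$$1-2a(I')+\sum_Ia(I)^2\le1-2a(I')+\max_Ia(I)\le1 .$$
Otherwise the sum is $\sum_Ia(I)^2\le1$.

Now use $w_t\ge w_{t-1}$ and the inequality $(y+g)_+^2\le y_+^2+2y_+g+g^2$. We obtain
$$\Psi^t-\Psi^{t-1}\le\sum_I(2/3)^{j(I)}x_I^{t-1}g_I+\frac12\sum_{j\ge1}(2/3)^j=\frac{\phi_i-\bar\phi}{\eta_t}+1 .$$
Thus $\bar\phi-\phi_i\le\eta_t(\Psi^{t-1}-\Psi^t)+\eta_t$.

Since $\Psi^0=0$, $\Psi^t\ge0$ and $\eta_t$ is nonincreasing, we have $\sum_{t\le T}\eta_t(\Psi^{t-1}-\Psi^t)\le0$. Summing (11) over the rounds proves both claims. ∎
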